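# Sparse Training for Federated Learning: A Deterministic Barrier and the Optimal Randomized Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse training for federated learning (FL), each round changes only $K$ of the $d$ model entries, and error correction stores what was not sent. For nonsmooth convex losses, error correction reaches accuracy $\varepsilon$ in $O(1/(\delta\varepsilon^2))$ rounds, where $\delta=K/d$. The rounds lost to staleness therefore cancel the saving per round. Greidi and Cohen proposed to reduce this loss by regularization. We determine how much of it can be removed in high dimension when all gradients are evaluated at the global model.

No deterministic rule, regularized or not, improves on error correction by more than a constant factor. A randomized rule does much better. We give an algorithm whose messages in both directions are $K$-sparse in public random bases, and which needs $O(1/\varepsilon^2+1/(\delta\varepsilon))$ rounds for arbitrarily heterogeneous clients. It keeps the uncompressed convergence rate down to $\delta\approx\varepsilon$ and reduces the communication per client from $d/\varepsilon^2$ to $d/\varepsilon$ numbers. A lower bound for all randomized encodings shows that this is optimal up to a factor $\log(1/\varepsilon)$. Finally, randomization also breaks the barrier in the standard basis, where $O(d\log^2 d/\varepsilon)$ single-entry updates suffice.

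## I. Introduction

In FL, clients train a common model by exchanging updates with a parameter server (PS), and these exchanges are often the bottleneck. Top-$K$ sparsification sends only the $K$ largest entries of an update. Error correction (EC) keeps the other entries in a local accumulator and releases them later [2]–[4]. When $K$ is very small, an entry may wait for many rounds, and meanwhile gradients are computed at an outdated model. This is the staleness effect [5].

For convex Lipschitz losses, the error of EC after $T$ rounds is of order $1/\sqrt{\delta T}$ [4]. Safe-EF [6] obtains this rate for many clients. That work also gives a lower bound of the same order, for zero-respecting algorithms with an adversarially chosen compressor. Downlink and online versions of the problem are studied in [7], [8]. At the rate $1/\sqrt{\delta T}$, a client transmits $d/\varepsilon^2$ entries in total, as many as it would without sparsification.

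Greidi and Cohen [1] set out to overcome staleness with FLARE, which adds a regularizer built from the accumulator. In their analysis, gradients are evaluated at the global model, and the regularizer makes the accumulator contract. Their bounds scale better with $\delta$, but they concern the regularized loss, which changes from round to round. This leaves open whether any treatment of the accumulator can improve the rate for the training loss.

Other methods let each client evaluate gradients at private points [9]–[11]. If every local loss is convex and Lipschitz, $O(1/\varepsilon)$ dense exchanges then suffice, with constants set by the local losses [10], [11]. If only the global Lipschitz constant is bounded, the guarantee in [10] is $O(d^{1/4}/\varepsilon)$ dense exchanges. We keep the single global model of the analysis in [1] and place assumptions only on the global loss.

### A. Main Results

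First, we develop Regularized Accumulation with Spherical Probes (RASP). For accuracies down to order $1/\sqrt d$, its error is of order
$$\frac1{\sqrt T}+\frac1{\delta T}$$
(Theorem 1). Sparsity thus leaves the leading term. Both links are sparse, gradients may be stochastic, and the local losses need not be convex, Lipschitz or similar. To our knowledge, this is the first method with $O(d/\varepsilon)$ communication per client under global assumptions alone.

Second, we prove that every randomized scheme must broadcast $\Omega(d/\varepsilon)$ bits in high dimension, even with one client, exact gradients and an unlimited uplink (Theorem 2). RASP broadcasts $O(d\varepsilon^{-1}\log(1/\varepsilon))$ bits. The lower bound makes no span assumption and lets the algorithm choose its own encoding.

Third, we prove that every deterministic scheme needs $\Omega(d/\varepsilon^2)$ entries or bits in high dimension (Theorem 3). Hence EC is optimal among deterministic rules, and the improved convex bound of [1] cannot hold for the training loss.

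Fourth, we show that the advantage of randomization does not depend on a change of basis. For one client, EC with a randomized release rule needs only $O(d\log^2 d/\varepsilon)$ updates of a single coordinate (Theorem 4).

## II. System Model and Problem Statement

A PS and $N$ clients seek to minimize
$$F(w)=\frac1N\sum_{i=1}^N F^i(w),\qquad w\in\mathbb R^d,\quad d\ge2,$$
where only client $i$ has access to $F^i$.

A *scheme* starts from $w_0=0$. In round $t$, each client may evaluate its loss and one subgradient at the global model $w_t$, and nowhere else. The clients send messages to the PS, which broadcasts a message from which everyone forms $w_{t+1}$. At the end, the PS outputs an arbitrary vector $\hat w$. Memory and computation are unrestricted, and randomized schemes may use a public seed.

We consider three restrictions on the broadcasts.

- In a **$K$-sparse scheme**, $w_{t+1}-w_t$ has at most $K$ nonzero entries.
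- In a **rotated $K$-sparse scheme**, the same holds in an orthonormal basis taken from a public random list.
- In a **$B$-bit scheme**, each broadcast is a nonempty word of a prefix-free code, and the total length is at most $B$. The model is an arbitrary function of the seed and of the bits broadcast so far.

We want to reach a given accuracy with as few rounds and as little communication as possible.

**Notations:** Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $x_\pm=\max\{\pm x,0\}$ and denote the standard basis by $e_1,e_2,\dots$. The letters $c,C$ denote positive absolute constants.

| Notation | Description |
|---|---|
| $K$, $\delta=K/d$ | Entries per message, sparsity ratio |
| $T$, $M$ | Number of rounds, number of epochs |
| $G$, $D$ | Gradient bound, distance to a minimizer |
| $\varepsilon$ | Relative accuracy: the target error is $\varepsilon GD$ |
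| $A^i$, $A$ | Accumulator of client $i$, average accumulator |
| $\gamma$ | Learning rate |

## III. The Regularized Accumulation with Spherical Probes (RASP) Algorithm

### A. Introduction to RASP

Staleness would disappear if gradients could be evaluated at a model that includes the accumulator $A$. Sending $A$ costs $d$ entries. It is much cheaper to send a random vector distributed approximately as $A+D\omega$, where $\omega$ is uniform on the unit sphere. We call such a vector a *probe*. About $d\|A\|^2/D^2$ coefficients in a random basis produce one. The noise $D\omega$ has a law that does not depend on $A$, so it only smooths the loss. Regularization keeps $A$ small, and therefore keeps the probes sparse.

Several ingredients come from earlier work: the contracting accumulator from the analysis in [1], randomized smoothing [12], the epoch structure of gradient sliding [15], and random rotations for compression [16]. The use of compression error as smoothing noise appears in [13]. The closeness of smoothing distributions with nearby centers is exploited in [14].

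### B. Algorithm Description

Fix an integer $1\le M\le\sqrt d$ and set
$$\gamma=\frac{D}{80MG},\qquad \alpha_k=\frac2{k+1},\qquad \beta_k=\frac1{4k}.$$
The PS keeps an average $x_0=0$ and an anchor $y_1=0$. Each client starts with $A^i=0$.

At the start of epoch $k=1,\dots,M$, the PS takes $\lceil d/K\rceil$ rounds to move the global model to the base point
$$b_k=(1-\alpha_k)x_{k-1}+\alpha_ky_k .$$
The epoch has $4k$ *steps*, each consisting of Stages 1–3. It ends with Stage 4.

- **Stage 1 (sketch).** Take a fresh public Haar-distributed orthonormal basis $u_1,\dots,u_d$. Client $i$ uploads $\langle u_1,A^i\rangle,\langle u_2,A^i\rangle,\dots$, at $K$ numbers per round. By averaging, the PS learns
$$S_j=\frac dj\sum_{r\le j}\langle u_r,A\rangle u_r .$$
It stops at the first $\ell\in\{M,\dots,d-1\}$ with $\|S_\ell\|\le D$. If there is none, it takes $\ell=d$.

- **Stage 2 (probe).** If $\ell<d$, the PS pads the sketch to norm $D$:
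$$s=S_\ell+\sqrt{D^2-\|S_\ell\|^2}\;u_d .$$
If $\ell=d$, it knows $A$ and sets $s=A+D\omega'$, where $\omega'$ is an independent uniform unit vector. It moves the model to $b_k+\alpha_ks$, at $K$ coefficients per round.

- **Stage 3 (regularized accumulation).** Client $i$ computes a stochastic subgradient $g^i$ at the global model and sets
$$A^i\leftarrow(1-\beta_k)A^i-\gamma g^i .$$
The model then returns to $b_k$, at $K$ coefficients per round.

- **Stage 4 (release).** Let $\bar A^i$ be the mean of the $4k$ values of $A^i$ used in Stage 1 during the epoch. Client $i$ uploads it in $\lceil d/K\rceil$ rounds and sets $A^i\leftarrow A^i-\bar A^i$. The PS sets
$$y_{k+1}=y_k+\frac1N\sum_i\bar A^i,\qquad x_k=(1-\alpha_k)x_{k-1}+\alpha_ky_{k+1}.$$

The output is $x_M$.

### C. Further Insights and a Variant Without Rotations

**Heterogeneity.** All uploads are linear in the clients' gradients, and the PS uses only their average. The trajectory therefore depends only on the averaged gradient. Individual accumulators may be arbitrarily large.

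**A variant in the standard basis.** Let $N=1$, let the oracle be exact, and rescale so that $G=D=1$. Put $\hat F(w)=F(w)+(\|w\|-1)_+$, and let $g(w)$ be the measurable subgradient of $\hat F$ obtained from the oracle. Set
$$\theta=\frac1{30d\ln d},\qquad\gamma=\frac\theta{24},\qquad a_n=1+\gamma n,\qquad n^*=\Big\lceil\frac6{\gamma\varepsilon}\Big\rceil .$$
Draw $w$ and $z$ independently and uniformly from the unit ball. Write $w$ into the global model and set $A=z-w$. The *randomized release* algorithm repeats the following for $n=0,\dots,n^*-1$, and then outputs $w$.

1. Abort if $\|w\|>7$ or $\|w+A\|>5$.
2. Select coordinate $j$ with probability $(g_j(w)A_j)_-/24$. With the remaining probability, go to 4.
3. Let $e=\operatorname{sign}(A_j)e_j$. Draw $U$ uniformly from $[0,|A_j|]$, and draw $E$ exponential with mean one. Let $s$ be the largest number in $[0,U]$ such that
$$\hat F(w+se)-\min_{0\le r\le s}\hat F(w+re)\le\theta E/a_n .$$
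Set $w\leftarrow w+se$ and $A\leftarrow A-se$.
4. Set $A\leftarrow A-\gamma g(w)$.

The selection probabilities sum to at most one, since $\|g\|\le2$ and $\|A\|\le12$. The line search is carried out by bisection, as described in the Appendix.

This is ordinary EC in which only part of one accumulator entry is released. The exponential overshoot comes from rejection-free Monte Carlo [18], which is used for annealing in [19]. The potential in our analysis is the one used for quasi-monotone subgradient methods [17].

## IV. Convergence Analysis

**Assumption 1.** $F$ is convex and has a minimizer $w^*$ with $\|w^*\|\le D$. We write $F^*=F(w^*)$.

**Assumption 2.** At any model $w$, and conditionally on the past, $g=\frac1N\sum_ig^i$ satisfies $\mathbb Eg\in\partial F(w)$ and $\mathbb E\|g\|^2\le G^2$.

These assumptions imply that $F$ is $G$-Lipschitz. An *exact instance* has $N=1$, satisfies both assumptions, and has a deterministic oracle that returns $F(w)$ and a subgradient.

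We first recall the benchmark. For one client and a tuned learning rate, EC with Top-$K$ satisfies [4]
$$\mathbb EF(\hat w)-F^*=O\big(GD/\sqrt{\delta T}\big).\tag{1}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le K\le d$ and $1\le M\le\sqrt d$. RASP is a rotated $K$-sparse scheme in which each client uploads at most $K$ numbers per round. Its output and its number of rounds satisfy*
$$\mathbb EF(x_M)-F^*\le\frac{93\,GD}{M},\qquad\mathbb ET\le C\Big(M^2+\frac M\delta\Big).$$
*The broadcasts can be quantized so that these bounds still hold and, with probability at least $0.99$, their total length is at most $CdM\log(2M)$ bits.*

All proofs are given in the Appendix.

Choosing the largest $M$ allowed by an expected budget of $T$ rounds gives the error
$$O\Big(GD\Big(\frac1{\sqrt T}+\frac1{\delta T}+\frac1{\sqrt d}\Big)\Big).$$
For $T\le d$, the last term is dominated by the first. At $\delta=\varepsilon$, the bound (1) requires $\varepsilon^{-3}$ rounds. RASP requires $O(\varepsilon^{-2})$, as does uncompressed training.

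**Theorem 2.** *Let $m,T\ge1$ be integers with $d\ge Cm^4(T+m)^2$. For every randomized $md$-bit scheme with at most $T$ rounds, there is an exact instance on which*
$$F(\hat w)-F^*\ge\frac{GD}{7000\,m}$$
*with probability at least $0.9$.*

Suppose that $\varepsilon\le c$ and $d\ge C\varepsilon^{-6}\delta^{-2}$. By Theorem 2, a scheme that broadcasts $O(K\log(1/\varepsilon))$ bits per round needs $\Omega(1/(\delta\varepsilon\log(1/\varepsilon)))$ rounds. Under Assumptions 1 and 2, $\Omega(\varepsilon^{-2})$ rounds are needed even without compression [20]. Both terms in the round complexity of RASP are therefore necessary, up to the logarithm.

**Theorem 3.** *Let $m\ge1$ be an integer with $d\ge Cm^3\ln d$. Consider a deterministic scheme that either is an $md$-bit scheme or changes at most $md$ model entries in total, counted with repetition. There is an exact instance on which*
$$F(\hat w)-F^*\ge\frac{c\,GD}{\sqrt m}.$$

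For a $K$-sparse scheme, take $m=\lceil\delta T\rceil$. This matches (1) whenever $1\le\delta T\le c(d/\ln d)^{1/3}$.

The theorem covers FLARE in the setting analyzed in [1], namely one client and one full-batch step per round. It does so for every regularizer, mask and parameter schedule. After tuning, the convex bound in [1] for the regularized loss has order $GD\delta^{-1/4}T^{-1/2}$. Theorem 3 rules out such a bound for $F$.

**Theorem 4.** *Let $1/d\le\varepsilon\le1$. Randomized release can be implemented as a $1$-sparse scheme with $O(d\log^2d/\varepsilon)$ rounds. On every exact instance, its output satisfies $F(\hat w)-F^*\le\varepsilon GD$ with probability at least $1-1/d$.*

Theorems 3 and 4 concern the same coordinates, oracle and function class. At $\varepsilon=d^{-1/7}$, for example, they separate deterministic from randomized sparse training by a factor polynomial in $d$.

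## V. Conclusion

For nonsmooth convex training at a common global model in high dimension, the cost of staleness depends on whether the update rule is randomized. Deterministic rules need order $d/\varepsilon^2$ communication, which EC already achieves. Randomized rules need order $d/\varepsilon$, up to a logarithm, and a regularized accumulator with spherical probes attains this bound.

The lower bounds do not cover clients that evaluate gradients at private points, as in local training. Theorem 2 also does not cover the long runs used in Theorem 4. The optimal randomized rate in the standard basis remains open.

## Appendix: Proofs

### A. Proof of Theorem 1

**Lemma 1.** *For every fixed $A$, the probe $s$ can be coupled with a uniform unit vector $\omega$ so that*
$$\mathbb E\|s-A-D\omega\|\le\frac{2\|A\|^2}D+\frac{23D}M .$$
*Moreover, $\mathbb E\ell\le M+1+4d\|A\|^2/D^2$.*

*Proof.* If $A=0$, then $\ell=M$ and $s=Du_d$, so both claims hold. Otherwise put
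$$a=A/\|A\|,\qquad\chi_j=\frac dj\sum_{r\le j}\langle u_r,a\rangle^2,\qquad\zeta=\max_{M\le j\le d}|\chi_j-1|.$$
The $\chi_j$ are running averages of exchangeable variables with mean one, so they form a reverse martingale. The beta law gives $\operatorname{Var}\chi_M\le2/M$. By Doob's inequality, $\mathbb E\zeta\le\sqrt{8/M}\le3$.

If $\ell>M$, then $\|S_{\ell-1}\|>D$. This means that $\ell-1<d\chi_{\ell-1}\|A\|^2/D^2$, and the bound on $\mathbb E\ell$ follows.

On $\{\ell=d\}$ take $\omega=\omega'$, which gives zero error. On $\{\ell<d\}$ we have $\|s\|=D$, so
$$s=\sigma a+\sqrt{D^2-\sigma^2}\,v$$
for a unit vector $v\perp a$. By the definition of $s$,
$$\big|\sigma-\|A\|\big|\le\zeta\|A\|+D|\langle u_d,a\rangle|.$$

Apply to the basis an orthogonal map that fixes $a$. This preserves the law of the basis, leaves $\ell$ and $\sigma$ unchanged, and applies the same map to $s$. Hence, given $(\ell,\sigma)$, we may take $v$ uniform on the unit sphere of $a^\perp$. Let $\tau$ be an independent copy of one coordinate of a uniform unit vector, and set $\omega=\tau a+\sqrt{1-\tau^2}\,v$. Then $\omega$ is uniform, and
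$$\begin{aligned}\|s-A-D\omega\|&\le\big|\sigma-\|A\|\big|+D|\tau|+\sigma^2/D+D\tau^2\\&\le3\big|\sigma-\|A\|\big|+2D|\tau|+\|A\|^2/D,\end{aligned}$$
where the second line uses $|\sigma|\le D$. The expected error is therefore at most
$$3\sqrt{8/M}\,\|A\|+5D/\sqrt d+\|A\|^2/D .$$
The claim follows from $3\sqrt{8/M}\,\|A\|\le\|A\|^2/D+18D/M$ and $M\le\sqrt d$. $\square$

Index the steps by $n$. Let $A_n$ be the average accumulator in Stage 1 of step $n$, and let $g_n$ be the average gradient in Stage 3. The first $k$ epochs contain $\Gamma_k=2k(k+1)$ steps. Put $Q=\mathbb E\sum_n\|A_n\|^2$.

**The regularized accumulator.** In epoch $k$, define $z_n=y_k+A_n$. Stage 4 leaves $y+A$ unchanged, so
$$z_{n+1}=z_n-\beta_kA_n-\gamma g_n$$
holds at every step. Also, $y_{k+1}$ is the mean of the $z_n$ in epoch $k$. Expand the square, and use $\beta_k\le1/4$ together with
$$2\langle A_n,z_n-w^*\rangle=\|A_n\|^2+\|z_n-w^*\|^2-\|y_k-w^*\|^2 .$$
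This gives
$$\begin{aligned}2\gamma\langle g_n,z_n-w^*\rangle\le{}&\|z_n-w^*\|^2-\|z_{n+1}-w^*\|^2+2\gamma^2\|g_n\|^2\\&+\beta_k\big(\|y_k-w^*\|^2-\|z_n-w^*\|^2\big)-\tfrac12\beta_k\|A_n\|^2 .\end{aligned}$$
By Jensen's inequality, the first term of the second line sums over epoch $k$ to at most $\|y_k-w^*\|^2-\|y_{k+1}-w^*\|^2$. Telescoping, with $\beta_k\ge1/(4M)$, yields
$$\mathbb E\sum_n\langle g_n,z_n-w^*\rangle\le\frac{D^2}\gamma+\gamma G^2\Gamma_M-\frac Q{16M\gamma}.\tag{2}$$

**The smoothed loss.** Let $F_k(x)=\mathbb EF(x+\alpha_kD\omega)$. The map $\rho\mapsto\mathbb EF(x+\rho\omega)$ is even and convex. Hence $F\le F_{k+1}\le F_k\le F+\alpha_kGD$.

By Lemma 1, the gradient of step $n$ is evaluated at
$$q_n+\alpha_k(D\omega_n+h_n),\qquad q_n=(1-\alpha_k)x_{k-1}+\alpha_kz_n,$$
where $\omega_n$ is uniform and independent of the past, and
$$\mathbb E\|h_n\|\le2\,\mathbb E\|A_n\|^2/D+24D/M.\tag{3}$$
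We have included an extra $D/M$ in (3) for quantization.

Let $q^*=(1-\alpha_k)x_{k-1}+\alpha_kw^*$. Apply the subgradient inequality from the evaluation point to $q^*+\alpha_kD\omega_n$. The two copies of $\omega_n$ cancel in the inner product. Using the Lipschitz property and taking expectations,
$$\mathbb EF_k(q_n)\le\mathbb EF_k(q^*)+\alpha_k\mathbb E\big[\langle g_n,z_n-w^*\rangle+2G\|h_n\|\big].$$

Put $\Delta_k=\mathbb EF_k(x_k)-F^*\ge0$ and $\Delta_0=0$. By convexity,
$$\mathbb EF_k(q^*)-F^*\le(1-\alpha_k)\Delta_{k-1}+\alpha_k^2GD .$$
The point $x_k$ is the mean of the $q_n$ in epoch $k$. Since $\alpha_k\Gamma_k=4k$ and $(1-\alpha_k)\Gamma_k=\Gamma_{k-1}$, we obtain
$$\Gamma_k\Delta_k\le\Gamma_{k-1}\Delta_{k-1}+8GD+\sum_{n\in\text{epoch }k}\mathbb E\big[\langle g_n,z_n-w^*\rangle+2G\|h_n\|\big].$$
Sum over $k$ and insert (2), (3) and the value of $\gamma$. Using $\Gamma_M\ge2M^2$,
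$$\Gamma_M\Delta_M+\frac GDQ\le88MGD+\frac{49GD\,\Gamma_M}M\le\frac{93GD\,\Gamma_M}M .$$
This proves the error bound. It also gives $Q\le372MD^2$.

**Rounds.** Lemma 1 now gives
$$\mathbb E\sum_n(\ell_n+1)\le\Gamma_M(M+2)+4dQ/D^2=O(Md),$$
because $M^2\le d$. Step $n$ takes $O(1+(\ell_n+1)/K)$ rounds, and each epoch takes $2\lceil d/K\rceil$ further rounds. The expected total is $O(M^2+M/\delta)$.

**Bits.** The PS keeps $x_k$ and $y_k$ exactly. When it broadcasts a base point or a scaled probe with $j$ coefficients, it rounds them to multiples of $D/(M^2\sqrt j)$. The evaluation point moves by at most $D/M^2\le\alpha_kD/M$, as allowed in (3).

By Markov's inequality, with probability at least $0.99$ we have both $\sum_n\|A_n\|^2=O(MD^2)$ and $\sum_n(\ell_n+1)=O(Md)$. On this event, every broadcast vector has norm $O(M^{3/2}D)$. Its rounded coefficients are then integers with mean square $O(M^7)$, and a standard prefix code represents them with $O(j\log(2M))$ bits. Control signals add $O(1)$ bits per round, which is $O(Md)$ in total. $\square$

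### B. Proof of Theorem 2

The first lemma is related to the numerical radius bound for nilpotent contractions [22]. Here the squared Frobenius norm replaces the order of nilpotency.

**Lemma 2.** *If $L$ is strictly lower triangular and $\|L\|\le1$, then for every $x$,*
$$x^\top(2I-L-L^\top-e_1e_1^\top)x\ge\frac{x_1^2}{16\|L\|_F^2+4}.$$

*Proof.* Split the indices greedily into maximal consecutive blocks $J$ with $\|L_{JJ}\|_F\le1/2$. Adding the next index to any block except the last gives a submatrix of squared Frobenius norm above $1/4$. These submatrices overlap only in diagonal entries, which are zero. So there are at most $4\|L\|_F^2+1$ blocks.

Let $y$ solve $y=Ly+e_1$. Its first block has norm at most $2$. For a later block $J$, let $P$ be the set of all earlier indices. Then $y_P=L_{PP}y_P+e_1$, and the two terms are orthogonal. Since $\|L\|\le1$,
$$\|L_{JP}y_P\|^2\le\|y_P\|^2-\|L_{PP}y_P\|^2=1 .$$
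From $y_J=L_{JP}y_P+L_{JJ}y_J$ we get $\|y_J\|\le2$. Thus $\|y\|^2\le16\|L\|_F^2+4$.

The quadratic form in the lemma equals
$$\|(I-L^\top)x\|^2+\big(\|x\|^2-x_1^2-\|L^\top x\|^2\big).$$
The bracket is nonnegative because $L^\top e_1=0$. Finally, $x_1=\langle y,(I-L^\top)x\rangle$, and the Cauchy–Schwarz inequality gives the claim. $\square$

**The instance.** Set $p=1200m$ and $\eta=p^{-2}$, and fix a unit vector $v_1$. Let $W$ be a symmetric matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Define
$$H=(2+\eta)I-W-v_1v_1^\top,$$
$$F(w)=\sqrt{(w^\top Hw)_+}+|1-\langle v_1,w\rangle|+(\|w\|-\sqrt p)_+ .$$
The oracle differentiates this formula term by term and uses zero at kinks. Its answer is a function of $w$ and $Ww$.

We claim that $0\preceq H\preceq9I$ with probability at least $0.99$. The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum [23]. On the unit sphere, the increments of $x^\top Wx$ are dominated by those of $2\langle\xi,x\rangle$, where $\xi\sim N(0,I/d)$. For a unit vector $x$ with $a=\langle v_1,x\rangle$,
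$$2\langle\xi,x\rangle+a^2\le2|\langle\xi,v_1\rangle|+2\|\xi\|\sqrt{1-a^2}+a^2\le2|\langle\xi,v_1\rangle|+\|\xi\|^2+1 .$$
Hence $\mathbb E\lambda_{\max}(\pm W+v_1v_1^\top)\le2+2/\sqrt d$. By the Gaussian Poincaré inequality, these eigenvalues have variance at most $2/d$. Chebyshev's inequality proves the claim.

On this event, $F$ is convex and $5$-Lipschitz. Since $F(0)=1$, it has a minimizer of norm at most $2\sqrt p$. By rescaling, it suffices to treat $G=5$ and $D=2\sqrt p$.

**Adaptive queries.** We use the conditioning argument of [21]. Let $n\le\max\{T+2,p\}$. Suppose that $v_1,\dots,v_n$ are orthonormal, with $v_t$ determined by $Wv_1,\dots,Wv_{t-1}$. Given these products, the compression of $W$ to the orthogonal complement of $v_1,\dots,v_{t-1}$ is again a Gaussian matrix with the original entry variances. This follows by induction from orthogonal invariance.

Form $\xi_t$ from $Wv_t$ by dividing its $v_t$-component by $\sqrt2$ and replacing its components along $v_1,\dots,v_{t-1}$ by independent $N(0,1/d)$ variables. Then $\xi_t\sim N(0,I/d)$ conditionally on the past, so the $\xi_t$ are independent.

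Let $V$ and $\Xi$ have columns $v_t$ and $\xi_t$. Write $V^\top\Xi=L_0+Z$, with $L_0$ strictly lower triangular and $Z$ upper triangular. By construction,
$$V^\top WV=L_0+L_0^\top+\sqrt2\operatorname{diag}(Z).\tag{4}$$
We have $\mathbb E\|Z\|_F^2\le n^2/d$ and $\mathbb E\|\Xi^\top\Xi-I\|_F^2=n(n+1)/d$. By the assumption on $d$, with probability at least $0.99$,
$$\|Z\|_F\le\eta/8,\qquad\|\Xi^\top\Xi-I\|\le\eta/8.\tag{5}$$

**A good point exists.** Apply this construction with $n=p$ to the Lanczos sequence. In that sequence, $v_{t+1}$ is the normalized component of $Wv_t$ orthogonal to $v_1,\dots,v_t$. The matrix $L_0$ is then supported on the subdiagonal, and under (5) its entries there are at least $1-\eta/4$.

Take $x_t=1-(t-1)/p$ for $t\le p$, put $x_{p+1}=0$, and let $w^\circ=\sum_{t\le p}x_tv_t$. Then $\|w^\circ\|^2\le p$ and $\langle v_1,w^\circ\rangle=1$. By (4),
$$(w^\circ)^\top Hw^\circ\le\sum_{t=1}^p(x_t-x_{t+1})^2+2\eta\|w^\circ\|^2\le\frac3p .$$
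Thus $F^*\le1/(20\sqrt m)$.

**The scheme does not find one.** Fix all the randomness of the scheme. Let $v_1,\dots,v_n$, with $n=T+2$, be the Gram–Schmidt sequence of $v_1,w_1,\dots,w_T,\hat w$. Complete it by a fixed rule whenever a vector depends linearly on its predecessors. This sequence is adaptive in the sense above.

The first $n-1$ columns of $V$ are determined by the broadcasts, so they take at most $2^{md}$ values. For each fixed value $V'$, the variable $d\|V'^\top\Xi\|_F^2$ is chi-squared with at most $n^2$ degrees of freedom. It exceeds $\lambda$ with probability at most $2^{n^2/2}e^{-\lambda/4}$. For $\lambda=2n^2+3md+20$, a union bound shows that with probability at least $0.99$ none of these variables exceeds $\lambda$. Under (5), the last row of $V^\top\Xi$ has squared norm at most $2$. Therefore
$$\|L_0\|_F^2\le3m+3\le6m .$$

Under (5), we also have $\|L_0\|\le1+\eta/4$. Put $L=L_0/(1+\eta/4)$. By (4), $\|V^\top WV-L-L^\top\|\le\eta$, and so
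$$V^\top HV\succeq2I-L-L^\top-e_1e_1^\top .$$
With $a=\langle v_1,\hat w\rangle$, Lemma 2 gives
$$F(\hat w)\ge\frac{|a|}{10\sqrt m}+|1-a|\ge\frac1{10\sqrt m}.$$

Altogether, with probability at least $0.96$, the instance is valid and the error is at least $1/(20\sqrt m)\ge GD/(7000m)$. Averaging over the randomness of the scheme yields a fixed valid $W$ with the required property. $\square$

### C. Proof of Theorem 3

**Lemma 3.** *There is an absolute constant $c_1>0$ with the following property. Let $P$ be a nonempty finite subset of the unit ball, let $0<\nu<1$, and suppose that $d\ge C\nu^{-2}\ln(2|P|)$. Let $\mathcal S$ be a family of at most $e^{c_1d}$ subspaces of dimension at most $d/4$. Then there is a unit vector $u$ such that:*

1. *$|\langle u,p\rangle|\le\nu$ for all $p\in P$.*
2. *For each $S\in\mathcal S$, there is $g\perp S$ with $\|g\|\le1$, $\langle g,u\rangle\ge1/4$, and $|\langle g,p\rangle|\le\nu$ for all $p\in P$.*

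*Proof.* Let $\mathcal K=\operatorname{conv}(\pm P)$, and let $\mathcal N$ be the set of averages of $\lceil\nu^{-2}\rceil$ points of $\pm P$. Sampling from a convex combination shows that every point of $\mathcal K$ is within distance $\nu$ of $\mathcal N$. This is Maurey's argument [24]. For large $C$, we have $|\mathcal N|\le e^{c_1d}$.

Draw $u$ uniformly from the sphere. By concentration of measure, its projection on a fixed subspace of dimension at most $d/2$ has squared norm above $3/4$ with probability at most $e^{-3c_1d}$, for a suitable $c_1$. Also, $\Pr(|\langle u,p\rangle|>\nu)\le2e^{-d\nu^2/2}$. So some $u$ satisfies the first claim and has squared projection at most $3/4$ on every subspace $S+\mathbb Rq$ with $S\in\mathcal S$ and $q\in\mathcal N$.

Fix $S$, and consider the compact convex set
$$\mathcal G=\{g\perp S:\ \|g\|\le1,\ \langle g,u\rangle\ge1/4\}.$$
Given $p\in\mathcal K$, choose $q\in\mathcal N$ within distance $\nu$. The projection $g$ of $u$ on $(S+\mathbb Rq)^\perp$ lies in $\mathcal G$ and satisfies $\langle g,p\rangle\le\nu$. By the minimax theorem, a single $g\in\mathcal G$ satisfies this for all $p\in\mathcal K$. Since $\mathcal K$ is symmetric, the second claim follows. $\square$

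We construct a resisting oracle in the sense of [20]. By rescaling, take $G=4$ and $D=1$. Call a changed entry or a broadcast bit a *unit*. Rounds that spend no unit repeat the previous query and can be ignored.

**Phases.** Call a query *near* if its norm is at most $1$. Phase $k$ starts at a near query $b_k$, with $b_1=0$. It contains all near queries made while at most $c_0d$ units have been spent since $b_k$, where $c_0$ is a small absolute constant. The next near query starts the next phase. If $\hat w$ is near, treat it as one more phase. There are at most $r=\lceil m/c_0\rceil+2$ phases. Put $\nu=1/(64r^{3/2})$.

At the start of a phase, we fix a family $\mathcal S$ such that, at any time in the phase, one member contains all displacements from $b_k$ made so far.

- For entries, take the coordinate subspaces of dimension $\lfloor c_0d\rfloor$.
- For bits, take one subspace for each string of $\lfloor c_0d\rfloor$ further bits, spanned by the displacements that its prefixes produce.

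For small $c_0$, both families satisfy the hypotheses of Lemma 3.

**The oracle.** At the start of phase $k$, let $P$ consist of all near queries so far, including $b_k$, and all vectors $u$ and $g$ chosen earlier. Then $|P|=O(md)$, so Lemma 3 applies and gives a vector $u_k$.

At a near query $w_t$ in this phase, choose $S\in\mathcal S$ containing all displacements so far, including $w_t-b_k$. Let $g_t$ be the corresponding vector from Lemma 3, and define
$$\lambda_t(w)=\langle g_t,w-b_k\rangle-2\nu k .$$
Answer every query using the maximum of $4\|w\|-3$ and the affine pieces created so far. Break ties in favor of the earliest piece, with $4\|w\|-3$ first. Let $F$ be the final maximum.

A new piece $\lambda_t$ does not change the answer at an earlier query $w_s$:

- If $\|w_s\|>1$, then $\lambda_t(w_s)\le\|w_s\|\le4\|w_s\|-3$.
- If $w_s$ belongs to the same phase, then $\lambda_t(w_s)=-2\nu k=\lambda_s(w_s)$.
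- If $w_s$ belongs to an earlier phase, then $\lambda_t(w_s)\le2\nu-2\nu k\le\lambda_s(w_s)$.

All answers are therefore those of the fixed convex, $4$-Lipschitz function $F$. Moreover, $F(\hat w)\ge-2\nu r$.

**The gap.** Let $w^\circ=-\frac1{2\sqrt r}\sum_ku_k$. Then $\|w^\circ\|^2\le(1+r\nu)/4$, so $4\|w^\circ\|-3<-1/2$. If $g_t$ belongs to phase $k$, then $|\langle g_t,u_j\rangle|\le\nu$ for every $j\ne k$. This uses the second claim of Lemma 3 for $j<k$ and the first for $j>k$. Consequently,
$$F(w^\circ)\le-\frac1{8\sqrt r}+\frac{\nu\sqrt r}2<0 .$$
Since $F\ge1$ outside the unit ball, $F$ has a minimizer inside it. Finally,
$$F(\hat w)-F^*\ge\frac1{\sqrt r}\Big(\frac18-\frac1{128}-\frac1{32}\Big)\ge\frac1{12\sqrt r},$$
and $r=O(m)$. $\square$

### D. Proof of Theorem 4

We first assume exact line searches. The function $\hat F$ is convex and $2$-Lipschitz, and it attains its minimum $F^*$ at $w^*$. Use the state $(w,z)$ with $z=w+A$, and define
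$$\Phi_n(w,z)=a_n\big(\hat F(w)-F^*\big)+\tfrac12\|z-w^*\|^2,\qquad\pi_n=e^{-\Phi_n/\theta},\qquad\kappa_n=\gamma/a_n .$$
We will bound the density of the state by a multiple of $\pi_n$.

**The release.** Items 2 and 3 of the algorithm leave $z$ fixed and do not increase $\|A\|$. Apply them to the measure with density $\pi_n$ restricted to $\{\|A\|\le12\}$.

Fix $z$ and all coordinates of $w$ except $w_j=x$, and consider the half-line $x<z_j$. On it, write $\phi(x)=\Phi_n/\theta$. Then $\phi'=a_ng_j/\theta$ almost everywhere.

A point $r$ on this half-line selects coordinate $j$ with probability $\kappa_n(z_j-r)\phi'(r)_-$. Having done so, it passes $x\in(r,z_j)$ with probability
$$\frac{z_j-x}{z_j-r}\exp\Big(-\int_r^x\phi'_+\Big).$$
Since $e^{-\phi(r)}=e^{-\phi(x)}\exp\big(\int_r^x\phi'\big)$, the total mass that passes $x$ is at most
$$\kappa_n(z_j-x)e^{-\phi(x)}\int_{-\infty}^x\phi'(r)_-\exp\Big(-\int_r^x\phi'_-\Big)dr\le\kappa_n(z_j-x)e^{-\phi(x)} .$$
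This mass stops at rate $\phi'(x)_++1/(z_j-x)$. The density arriving along coordinate $j$ is therefore at most
$$\pi_n\Big(\frac\gamma\theta(g_jA_j)_++\kappa_n\Big).$$
The half-line $x>z_j$ is symmetric.

The density that stays in place is $\pi_n\big(1-\frac\gamma\theta\sum_j(g_jA_j)_-\big)$. Adding the contributions, the density after the release is almost everywhere on $\{\|A\|\le12\}$ at most
$$\pi_n\Big(1+\frac\gamma\theta\langle g(w),z-w\rangle+\kappa_nd\Big)\le\pi_n\exp\Big(\frac\gamma\theta\langle g(w),z-w\rangle+\kappa_nd\Big),\tag{6}$$
and it vanishes elsewhere.

**The accumulation.** Item 4 maps $(w,z)$ to $(w,z-\gamma g(w))$, which preserves Lebesgue measure. By convexity, $\hat F(w)-F^*\le\langle g(w),w-w^*\rangle$. Hence
$$\Phi_{n+1}\big(w,z-\gamma g(w)\big)\le\Phi_n(w,z)-\gamma\langle g(w),z-w\rangle+2\gamma^2.\tag{7}$$

Let $p_n$ be the density of the state at the start of iteration $n$, restricted to runs that have not aborted earlier. By (6) and (7), for any $\Lambda>0$,
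$$p_n\le\Lambda\pi_n\quad\Longrightarrow\quad p_{n+1}\le\Lambda e^{\kappa_nd+2\gamma^2/\theta}\pi_{n+1}.$$

**The failure probability.** Let $v$ be the volume of the unit ball. Initially $\Phi_0\le4$, so $p_0\le v^{-2}e^{4/\theta}\pi_0$. The parameters satisfy
$$2\gamma^2n^*\le1,\qquad\sum_{n<n^*}\kappa_n\le\gamma+\ln a_{n^*}\le\ln(9/\varepsilon)\le\ln(9d).$$
Thus, for every $n\le n^*$,
$$p_n\le v^{-2}(9d)^de^{(5-\Phi_n)/\theta}.$$

The test in item 1 ensures that $p_n$ is supported in $\{\|w\|\le17,\ \|z\|\le6\}$. Its mass on $\{\Phi_n>6\}$ is therefore at most
$$(918d)^de^{-1/\theta}\le d^{-19d}.$$
If $\Phi_n\le6$, then $\|w\|\le7$ and $\|z\|\le5$, so the algorithm does not abort. Since $n^*\le d^{16}$, with probability at least $1-d^{-2}$ it finishes with $\Phi_{n^*}\le6$. In that case,
$$F(w)-F^*\le6/a_{n^*}\le\varepsilon .$$

**The line search.** In item 3, replace $\hat F$ on the segment of length $U\le12$ by its piecewise linear interpolant on $J=d^C$ equal cells. The interpolant is convex. Two binary searches find its minimizer and the required level crossing with $O(\log d)$ evaluations, each of which changes only coordinate $j$.

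Given $U$, the exact and approximate release lengths are the first points of two Poisson processes, truncated at $U$. The intensities are the positive parts of the derivatives of $\phi$ and of its interpolant, in the direction of motion. Since $\phi'$ is monotone, their $L^1$ distance is at most the cell length times the variation of $\phi'$, which is at most $48a_n/(J\theta)$.

The two releases can be coupled to agree except with this probability. For large $C$, they agree in all iterations with probability at least $1-d^{-2}$. The total failure probability is at most $2d^{-2}\le1/d$, and the number of rounds is $d+O(n^*\log d)=O(d\log^2d/\varepsilon)$. $\square$
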